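# Twice but Never Three Times: Characterizing When Gradient Correction Accelerates Federated Learning on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLAGC lets each client correct its gradients by a scheduled multiple of the sum of its own past updates, while the server only averages. We ask how many communication rounds the best nonnegative schedule can save. Suppose that $N$ clients share a convex quadratic loss, train the full model with exact gradients, and are sampled uniformly in cohorts of size $N^\alpha$ for $T$ rounds, where $N$ is at least a suitable power of $T$. We prove that the best worst-case error achievable with probability $9/10$ is $T^{-2+o(1)}$ when $1/2\le\alpha<2/3$, and $T^{-1+o(1)}$ for every other $\alpha\in(0,1]$. Thus the correction reaches Nesterov's exponent exactly when clients are sampled twice but never three times. In expectation, no cohort size improves the worst-case error by more than a factor $2.41+o(1)$. For $1/2<\alpha<2/3$, one local step and $N\to\infty$, acceleration extends to smooth strongly convex objectives with bounded heterogeneity at the optimum: any fixed relative accuracy takes $O(\sqrt\kappa)$ rounds, where $\kappa$ is the condition number.

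## Introduction

Communication rounds are a major cost in Federated Learning (FL) (McMahan et al. 2017). FedLAGC (Hu et al. 2026) reports large savings from a simple correction. Each client adds up its own past displacements and pushes its next local steps in that direction, with a strength $h(t)$. Nothing extra is transmitted, and the server stores only the model. However, the schedule $h$ is heuristic, and the accompanying convergence theorem covers only the rounds after the correction has been switched off.

Can any schedule make this correction accelerate training? The stored vector resembles momentum, but it never forgets, and it records the displacements that it has itself caused. Under full participation, its average is just a multiple of the displacement from the initial model.

In this work, we show that client sampling changes the answer. The correction first acts on a client's second visit, and it first feeds on itself on the third. As in the birthday problem, second visits appear at cohort size $N^{1/2}$ and third visits at $N^{2/3}$. Between these thresholds, the population holds a usable momentum vector that no single party stores.

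We prove the following for full models, exact gradients and deterministic nonnegative schedules:

- On shared quadratics with $N$ polynomially large in $T$, an explicit schedule gives error $O(T^{-2}\log^2T)$ with probability $9/10$ inside this window.
- In the same setting outside the window, no schedule improves on $1/T$ at that confidence by more than a polylogarithmic factor.
- For every cohort size, the mean iterate of any schedule on shared quadratics is matched by correcting in a single round.
- With one local step and $N\to\infty$, the interior of the window also gives acceleration to fixed relative accuracy on heterogeneous smooth strongly convex problems.

## Related Work

### Drift Correction and Momentum in Federated Learning

SCAFFOLD (Karimireddy et al. 2020) and FedDyn (Acar et al. 2021) pair client memory with an additional server vector. FedDyn accumulates the same displacements as FedLAGC, with the opposite sign. Accelerated rates under client sampling are known when the server keeps additional sequences (Grudzień, Malinovsky, and Richtárik 2023; Jiang, Rodomanov, and Stich 2024).

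Closest to our setting are the client-side momentum methods of Zaccone et al. (2025). They use a stored past model, and the guarantee given there is for non-convex objectives under cyclic participation. The observation that stale gradients act as momentum on average is due to Mitliagkas et al. (2016), and Yang et al. (2022) carried it to FL. We know of no earlier acceleration result or lower bound for FedLAGC's correction.

### Acceleration without Server Memory

Chebyshev step sizes accelerate gradient descent on quadratics (Young 1953). On general smooth strongly convex losses, predetermined step sizes need $\Omega(\kappa^{0.786})$ iterations to halve the squared distance to the minimizer (Jeong and Hong 2026). They therefore need $\Omega(\kappa^{0.786}/\log\kappa)$ iterations to halve the objective gap, since such a schedule could be repeated. Our step size is constant, and Theorem 4 passes this barrier using only the clients' memories.

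Our proofs use classical ideas: multiple birthday coincidences (Diaconis and Mosteller 1989), the Liouville–Green adiabatic invariant (Olver 1974), V. A. Markov's coefficient inequality (Rivlin 1990), and Nesterov's (2004) acceleration argument.

## Gradient Correction under Uniform Sampling

### Overview

To isolate the correction, we give every client the full model, so that FedLAGC's masks and straight-through factors equal one. The objective is $F=N^{-1}\sum_nF^n$, with minimum $F^*$.

In round $t=0,\dots,T-1$, the server draws a fresh uniform set $S_t$ of $m$ clients. Each $n\in S_t$ starts from $\theta^t$ and takes $E$ steps
$$\theta\leftarrow\theta-\eta\big(\nabla F^n(\theta)-h(t)\lambda^n\big).$$
It then adds $\beta$ times its displacement to $\lambda^n$, which is initially zero. The server averages the returned models to obtain $\theta^{t+1}$. Write
$$p=m/N,\qquad\gamma=\eta E,\qquad b_t=p\gamma\beta h(t).$$
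A *schedule* is any deterministic sequence $b_t\ge0$. It may depend on $T$, $N$ and $m$.

Let $\mathcal Q$ be the class of problems, in any finite dimension, in which all clients share a convex $L$-smooth quadratic with a minimizer $\theta^*$ within distance $D$ of $\theta^0$. We assume $\eta L\le1$ and $\gamma LT\ge1$.

### Expansion over Repeated Visits

For a nonempty set $J$ of rounds, define
$$S_J=\bigcap_{t\in J}S_t,\qquad\mu_J=Np^{|J|},\qquad X_J=\frac{|S_J|}{\mu_J},\qquad b(J)=\prod_{t\in J\setminus\{\min J\}}b_t.$$
For a Hessian eigenvalue $a$, put
$$z=\gamma a,\qquad\rho=(1-z/E)^E,\qquad\psi=\frac{1-\rho}{z}=\frac1E\sum_{j=0}^{E-1}(1-z/E)^j.$$
For $z\in[0,E]$ we have $0\le\rho\le e^{-z}$ and $1/(1+z)\le\psi\le1$.

**Lemma 1.** *On $\mathcal Q$, the component of $\theta^t-\theta^*$ with eigenvalue $a$ is $r_t(z)$ times its initial value, where*
$$r_t=1-z\sum_{\emptyset\ne J\subseteq\{0,\dots,t-1\}}\psi^{|J|}X_J\,b(J)\,r_{\min J}.\tag{1}$$

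A component of initial size $d$ therefore contributes $d^2zr_T(z)^2/(2\gamma)$ to the final error.

Informally, inside the window $X_J$ averages to one for pairs and vanishes for larger sets. For $E=1$ this leaves
$$\bar\theta_{t+1}=\bar\theta_t-\eta\nabla F(\bar\theta_t)-\eta b_t\sum_{s<t}\nabla F(\bar\theta_s).\tag{2}$$
The sum in (2) is undiscounted, so the friction needed for acceleration must come from the decay of $b_t$.

### Proposed Schedule

Let $\tau=c_0T/\ln T$ for a small absolute constant $c_0>0$, and set
$$Z_0=\tau^{-1/2},\qquad Z_{t+1}=Z_t+\zeta_t,\qquad\zeta_t=\frac{Z_t+Z_t^{-1}}{\tau}.\tag{3}$$
Let $T_1$ be the first $t$ with $Z_t\ge\sqrt\tau$. We use $b_t=Z_t^{-2}$ for $t<T_1$ and $b_t=0$ afterwards. The correction decays first like $1/t$, then exponentially, and is finally switched off.

## Convergence Analysis

We state the results here and give the proofs in the Appendix.

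**Theorem 1 (inside the window).** *There are absolute constants $C,T_0$ such that, for $T\ge T_0$, $m\ge\sqrt N$, $\delta\in(0,1)$ and every problem in $\mathcal Q$, schedule (3) gives*
$$F(\theta^T)-F^*\le\frac{CD^2\ln^2T}{\delta\,\gamma T^2}$$
*with probability at least $1-\delta-T^3m^3/N^2$.*

**Theorem 2 (outside the window).** *Let $\alpha\in(0,1/2)\cup[2/3,1)$ and $m=\lceil N^\alpha\rceil$. There are constants $c_\alpha,C_\alpha>0$ such that, for $T\ge3$, $N\ge T^{C_\alpha}$ and every schedule, some problem in $\mathcal Q$ has*
$$F(\theta^T)-F^*\ge\frac{c_\alpha D^2}{\gamma T\ln^{14}T}$$
*with probability at least $1/6$.*

**Theorem 3 (expected error).** *Let $N$ and $m$ be arbitrary. For every schedule there is a schedule supported on round $t=1$ whose value of $F(\mathbb E\theta^T)$ is no larger on any problem in $\mathcal Q$. For fixed $E,\eta,L$ and $T\to\infty$, uniformly over $N$, $m$ and schedules,*
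$$\sup_{\mathcal Q}\mathbb E\big[F(\theta^T)-F^*\big]\ge(0.0765-o(1))\frac{D^2}{2\gamma T}.$$

Without correction, $zr_T^2\le ze^{-2zT}\le1/(2eT)$. The gain in expectation is thus at most $2.41+o(1)$. In the window, the expected error is dominated by the rare runs that contain a third visit.

**Corollary 1.** *Fix $\alpha\in(0,1]$ and $E,\eta,L,D$. Let $m=\lceil N^\alpha\rceil$ and $N\ge T^{C_\alpha}$, with $C_\alpha$ large enough. The best error that a schedule can guarantee with probability $9/10$ on each problem in $\mathcal Q$ is $T^{-2+o(1)}$ if $1/2\le\alpha<2/3$, and $T^{-1+o(1)}$ otherwise.*

The mechanism also works beyond identical clients and quadratic losses.

**Theorem 4 (heterogeneous clients).** *Let $E=1$, $\eta=1/L$, $\alpha\in(1/2,2/3)$ and $m=\lceil N^\alpha\rceil$. Suppose that each $F^n$ is $L$-smooth, $F$ is $(L/\kappa)$-strongly convex, $N^{-1}\sum_n\|\nabla F^n(\theta^*)\|^2\le\sigma^2$, and $F(\theta^0)-F^*=\Delta>0$. For every $\varepsilon\in(0,1)$ there is a schedule with $b_t\le1/3$ and*
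$$T=O\big(\varepsilon^{-3}(\sqrt\kappa+\varepsilon^{-2})\big)$$
*such that $\Pr[F(\theta^T)-F^*\le\varepsilon\Delta]\to1$ as $N\to\infty$, uniformly over problems with the given $L,\kappa,\sigma,\Delta$.*

## Conclusion

On shared quadratics with a large population, FedLAGC's correction doubles the convergence exponent exactly for cohort exponents in $[1/2,2/3)$. Enlarging the cohort can therefore make the best achievable rate worse.

The required population is very large: Theorem 1 is informative only when $N$ exceeds $T^6$. It does not explain FedLAGC's experiments, in which each of 100 clients is sampled many times. We also do not claim that the logarithmic factors, or the dependence on $\varepsilon$ in Theorem 4, are optimal.

## References

Acar, D. A. E.; et al. 2021. Federated Learning Based on Dynamic Regularization. In *ICLR*.

Diaconis, P.; and Mosteller, F. 1989. Methods for Studying Coincidences. *JASA*, 84: 853–861.

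Grudzień, M.; Malinovsky, G.; and Richtárik, P. 2023. Can 5th Generation Local Training Methods Support Client Sampling? Yes! In *AISTATS*.

Hu, Q.; Liao, T.; Wu, S.; Yang, L.; and Chen, C. 2026. FedLAGC: Towards High Performance System-Heterogeneous Federated Learning via Layer-Adaptive Submodel Extraction and Gradient Correction. In *AAAI*.

Jeong, Y.; and Hong, Y. 2026. Silver Rate Is Sharp for Gradient Descent. arXiv:2611.30100.

Jiang, X.; Rodomanov, A.; and Stich, S. U. 2024. Stabilized Proximal-Point Methods for Federated Optimization. arXiv:2407.07084.

Karimireddy, S. P.; et al. 2020. SCAFFOLD: Stochastic Controlled Averaging for Federated Learning. In *ICML*.

McMahan, B.; et al. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. In *AISTATS*.

Mitliagkas, I.; Zhang, C.; Hadjis, S.; and Ré, C. 2016. Asynchrony Begets Momentum, with an Application to Deep Learning. In *Allerton*.

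Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Olver, F. W. J. 1974. *Asymptotics and Special Functions*. Academic Press.

Rivlin, T. J. 1990. *Chebyshev Polynomials*. 2nd ed. Wiley.

Yang, H. H.; et al. 2022. Federated Stochastic Gradient Descent Begets Self-Induced Momentum. arXiv:2202.08402.

Young, D. 1953. On Richardson's Method for Solving Linear Systems with Positive Definite Matrices. *Journal of Mathematics and Physics*, 32: 243–255.

Zaccone, R.; Karimireddy, S. P.; Masone, C.; and Ciccone, M. 2025. Communication-Efficient Heterogeneous Federated Learning with Generalized Heavy-Ball Momentum. *TMLR*.

## Appendix

Symbols introduced within a proof are local to it.

### Proof of Lemma 1

Work in one eigendirection, normalized so that $\theta^0=0$ and $\theta^*=1$. Summing the $E$ local steps, a sampled client moves by
$$\gamma\psi\big(ar_t+h(t)\lambda^n\big)=z\psi r_t+\psi\frac{b_t}{p}\cdot(\text{sum of its earlier displacements}).$$
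By induction, this is the sum of $z\psi^{|J|}p^{1-|J|}b(J)r_{\min J}$ over all $J$ with $\max J=t$ and $n\in S_J$. Average over $S_t$, use $p^{1-|J|}|S_J|/m=X_J$, and sum over rounds. ∎

### A Sampling Lemma

**Lemma 2.** *For integers $k\ge1$ and fixed vectors $v_n$,*
$$\Pr[|S_J|\ge k]\le\frac{\mu_J^k}{k!},\qquad\mathbb E\Big\|\sum_{n\in S_J}v_n-p^{|J|}\sum_nv_n\Big\|^2\le p^{|J|}\sum_n\|v_n\|^2.$$
*Moreover, $\mathbb EX_J=1$ and $\operatorname{Var}X_J\le1/\mu_J$.*

*Proof.* Put $\pi=p^{|J|}$. Any $k$ distinct clients all lie in $S_J$ with a probability $\pi_k\le\pi^k$, so a union bound gives the first claim. The second moment equals
$$(\pi-\pi_2)\sum\|v_n\|^2+(\pi_2-\pi^2)\Big\|\sum v_n\Big\|^2,$$
which gives the second. Take $v_n=1$ for the last. ∎

### Proof of Theorem 1

Here $C$ denotes absolute constants that do not depend on $c_0$. Take $T_0$ large enough that $\tau\ge9$.

**Step 1: the schedule.** From (3),
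$$1+Z_{t+1}^2\ge(1+2/\tau)(1+Z_t^2),\qquad Z_t\le Z_{t+1}\le3Z_t.$$
Hence $Z_t^2\ge(2t+1)/\tau$ and $T_1\le1+\tau\ln(1+\tau)$. It follows that
$$U:=\sum_{t<T_1}(1+b_t)\le C\tau\ln\tau\le Cc_0T.\tag{4}$$

**Step 2: an auxiliary process.** Fix $z\in(0,E]$ and put $x=z\psi\le1$ and $w=z\psi^2$. Both are at most $z$. Define $r_0=1$ and
$$r_{t+1}=(1-x)r_t-wb_ty_t+f_t,\qquad y_t=\sum_{s<t}r_s,\qquad u_t=\sum_{s<t}r_s^2.$$
Here $f_t=-wb_t\sum_{s<t}(X_{\{s,t\}}-1)r_s$ if no client has had three visits before round $t$, and $f_t=0$ otherwise.

By (1), this process agrees with the algorithm unless a third visit occurs. By Lemma 2, that event has probability at most $T^3Np^3=T^3m^3/N^2$.

Let $\mathbb E_t$ denote conditioning on the rounds before $t$. With $v_n=\sum_{s<t:\,n\in S_s}r_s$,
$$\sum_{s<t}X_{\{s,t\}}r_s=\frac1{Np^2}\sum_{n\in S_t}v_n.$$
We have $\sum_nv_n=my_t$. If no client has had three visits, we also have $\sum_nv_n^2\le2mu_t$. Since $Np^2\ge1$, Lemma 2 gives
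$$\mathbb E_tf_t=0,\qquad\mathbb E_tf_t^2\le2w^2b_t^2u_t.$$

**Step 3: an energy bound.** For $t\le T_1$, let $P_t=r_t^2+w(y_t^2+u_t)/Z_t^2$. Fix $t<T_1$ and abbreviate
$$\omega=\sqrt w/Z_t,\qquad R=r_t,\qquad Y=\omega y_t,\qquad W=\omega^2u_t.$$
Then $P_t=R^2+Y^2+W$ and $\mathbb E_tf_t^2\le2\omega^2W$. With $\omega$ held fixed, the next values are
$$R_+=(1-x)R-\omega Y+f_t,\qquad Y_+=Y+\omega R,\qquad W_+=W+\omega^2R^2.$$
Expand, using $2x\omega RY\le x^2R^2+\omega^2Y^2$ and $(1-x)^2+x^2\le1$. Because $Z_{t+1}\ge Z_t$,
$$\mathbb E_tP_{t+1}\le\mathbb E_t[R_+^2+Y_+^2+W_+]\le(1+2\omega^2)P_t.\tag{5}$$

**Step 4: an almost conserved quantity.** Let $\chi_t=\zeta_t/\sqrt w$ and suppose that $\chi=\chi_t\le1$. Define
$$Q_t=Z_tP_t-\zeta_tr_ty_t,\qquad Q_t'=Z_{t+1}P_{t+1}-\zeta_tr_{t+1}y_{t+1}.$$
Since $\sqrt w|r_sy_s|\le Z_sP_s/2$ for every $s\le T_1$,
$$\tfrac12Z_tP_t\le Q_t\le\tfrac32Z_tP_t,\qquad Q_t'\ge\tfrac12Z_{t+1}P_{t+1},\qquad Q_{t+1}\le(1+|\chi_{t+1}-\chi_t|)Q_t'.\tag{6}$$
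As $Z_{t+1}/Z_t=1+\chi\omega\le3$, we have $Q_t/Z_t=P_t-\chi RY$ and
$$\frac{Q_t'}{Z_t}=(1+\chi\omega)R_+^2+\frac{Y_+^2+W_+}{1+\chi\omega}-\chi R_+Y_+.$$

Suppose that $\omega\le1$. Bound $W_+/(1+\chi\omega)$ by $W_+$ and expand the rest. The terms of first order in $\omega$ that involve neither $x$ nor $f_t$ cancel:
$$\chi\omega(R^2-Y^2)-2\omega RY+2\omega RY-\chi\omega(R^2-Y^2)=0.$$
The noise contributes at most $6\omega^2W$ in expectation. The remaining terms of $(Q_t'-Q_t)/Z_t$ are at most $C(x+\omega^2)P_t$.

If $\omega>1$, then (5) directly gives $\mathbb E_tQ_t'\le11\omega^2Z_tP_t$. Since $x+\omega^2\le z(1+b_t)$, both cases yield
$$\mathbb E_tQ_t'\le\big(1+Cz(1+b_t)\big)Q_t.\tag{7}$$

**Step 5: decay.** Let $A=\min\{\tau\sqrt w/2,\sqrt\tau\}$. We claim that
$$\mathbb EP_{T_1}\le Ce^{CzU}/A^2.\tag{8}$$
For $A<3$ this follows from (5) and $P_0=1$.

Otherwise, let $t_1$ and $t_2$ be the first times at which $Z_t\ge1/A$ and $Z_t\ge A$. Then $Z_{t_1}\le3/A$ and $t_1<t_2\le T_1$. On $[t_1,t_2)$ we have $\zeta_t\le2A/\tau\le\sqrt w$, so $\chi_t\le1$. Moreover, $\chi_t$ first decreases and then increases, so its total variation there is at most $2$.

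By (6) and (7),
$$Z_{t_2}\mathbb EP_{t_2}\le3e^2e^{CzU}Z_{t_1}\mathbb EP_{t_1}.$$
Using (5) on the remaining rounds proves (8).

After round $T_1$, each step multiplies $r_t$ by $1-x\le e^{-z}$. By (4), we can choose $c_0$ so that $CU+2T_1\le T$. Since $z/w\le(1+z)^2$,
$$z\,\mathbb Er_T^2\le Ce^{-zT}\Big(\frac{(1+z)^2}{\tau^2}+\frac z\tau\Big)\le\frac C{\tau^2}.$$
Sum over eigendirections, apply Markov's inequality, and add the probability of a third visit. ∎

### Proof of Theorem 2

If $\alpha<1/2$, a second visit has probability at most $T^2m^2/N\le1/100$. Without one, the correction does nothing. A scalar problem with $z=1/(2T)$ then has $r_T=\rho^T\ge1/2$, and its error is at least $D^2/(16\gamma T)$.

Now let $\alpha\in[2/3,1)$ and $q=\lfloor1/(1-\alpha)\rfloor-1\ge2$. Implicit constants may depend on $\alpha$. Set $b_T=0$.

For a set $I$ of rounds, let $e_i(I)$ be the $i$th elementary symmetric polynomial in $(b_t)_{t\in I}$, with $e_0=1$. Put $H(I)=\sum_{i=0}^qe_i(I)$, and write $H(s,t)$ for $H(\{s+1,\dots,t-1\})$. Define
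$$v=\frac1T\sum_{1\le|J|\le q+1}b(J)=\frac1T\sum_{s<T}H(s,T)\ge1,$$
where $J\subseteq\{0,\dots,T-1\}$. We show that $r_T$ has a large slope at zero but grows slowly in the complex plane. Together these prevent it from being small on the positive axis.

**Step 1: a good event.** Let $K=3((q+1)\ln T+8)$. Consider three events.

- *No client has $q+2$ visits.* This fails with probability at most $T^{q+2}Np^{q+2}$. Since $(q+2)(1-\alpha)>1$, this is at most $1/100$ for large $C_\alpha$.
- *$X_J\le K/3$ whenever $|J|\le q+1$.* These sets have $\mu_J\ge1$. Lemma 2 and $k!\ge(k/e)^k$ bound the failure probability by $T^{q+1}e^{-K/3}=e^{-8}$.
- *$\sum_{|J|\le q+1}X_Jb(J)\ge vT/2$.* The sum has mean $vT$. Its standard deviation is at most $vT$, by Lemma 2 and Minkowski's inequality. Cantelli's inequality gives this event probability at least $1/5$.

All three hold with probability at least $1/6$. Assume that they do. Then (1) gives
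$$-r_T'(0)\ge vT/2.\tag{9}$$
For complex $|z|\le1/T$ we have $|\psi|^{|J|}\le e$. Thus (1) also gives $|r_t(z)|\le G_t$, where the nondecreasing sequence $G_t$ is defined by
$$G_t=1+\frac KT\sum_{s<t}H(s,t)G_s.$$

**Step 2: blocks.** Partition $\{0,\dots,T\}$ from left to right, completing a block $I$ as soon as $|I|H(I)>T/(2K)$. Let $k\le T+1$ be the number of complete blocks.

Suppose that $t$ lies in a block beginning at $t_0$. The terms with $s\ge t_0$ contribute at most $G_t/2$ to $G_t$. The earlier terms contribute at most $KvG_{t_0-1}$, where $G_{-1}=1$. Hence $G_t\le4KvG_{t_0-1}$, and
$$G_T\le(4Kv)^{k+1}.\tag{10}$$

**Step 3: counting blocks.** Complete blocks with $H(I)\le2$ have length above $T/(4K)$, so there are at most $8K$ of them.

Every other complete block has $e_1(I)\ge\ln2$, since $H\le\exp(e_1)$. For such a block, put $Y(I)=e_1(I)\sum_{i=1}^{q-1}e_i(I)$. The inequality $e_1e_i\ge(i+1)e_{i+1}$ gives $Y\ge2\sum_{i=2}^qe_i$. Because $q\ge2$, we also have $Y\ge e_1\ln2$. Therefore $H-1\le2Y$, and $H>2$ implies
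$$Y(I)\ge H(I)/4.$$

Suppose that $3j$ such blocks have lengths in $[d,2d)$. The first $j$ of them contain at least $jd$ rounds $s$. Split the other $2j$ into the $j$ with smaller $e_1$, forming $\mathcal A$, and the $j$ with larger $e_1$, forming $\mathcal B$. For each of those rounds $s$,
$$H(s,T)\ge\sum_{I\in\mathcal A}\sum_{I'\in\mathcal B}e_1(I')\sum_{i=1}^{q-1}e_i(I)\ge j\sum_{I\in\mathcal A}Y(I)\ge\frac{j^2T}{16Kd}.$$
The first inequality holds because the monomials involved are distinct and have degree at most $q$.

Summing over $s$ gives $j^3\le16Kv$. There are $O(\ln T)$ dyadic length classes, so $k=O(v^{1/3}\ln^{4/3}T)$.

Insert this in (10) when $v\le T^6$, and use $k\le T+1$ when $v>T^6$. In both cases there is a deterministic integer $\ell\ge40$ with
$$\ell=O(v^{1/3}\ln^{7/3}T),\qquad2G_T\le2^{\ell/2}.$$

**Step 4: one hard problem.** V. A. Markov's coefficient inequality implies that $|P'''(0)|\le\ell^3\max_{[-1,1]}|P|$ for real polynomials of degree at most $\ell$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. Hence there is a finitely supported probability measure $\nu$ on $[-1,1]$, depending only on $\ell$, such that
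$$|P'''(0)|\le\ell^3\int|P|\,d\nu\quad\text{for all such }P.$$

Let $g(\xi)=\xi\,r_T(\xi^2/(4T))$, and let $P$ be its Taylor polynomial of degree $\ell$. Since $|g|\le2G_T$ on $|\xi|\le2$, Cauchy's estimates give $|g-P|\le2^{-\ell/2}$ on $[-1,1]$. By (9), $|P'''(0)|\ge3v/4$. Thus
$$\int|g|\,d\nu\ge\frac{3v}{4\ell^3}-2^{-\ell/2}\ge\frac v{2\ell^3}=\Omega(\ln^{-7}T).$$

Take one coordinate for each atom $\xi$ of $\nu$, with curvature $\xi^2/(4\gamma T)\le L$ and initial error $D\sqrt{\nu(\{\xi\})}$. This problem does not depend on the sampled cohorts. Its final error is $D^2(8\gamma T)^{-1}\int g^2d\nu$, and the Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Theorem 3

Use the normalization of Lemma 1, and first let $0<z<E$. The past displacements of all clients sum to $m(1-r_t)$, and $S_t$ is independent of them. So $\bar r_t=\mathbb Er_t$ satisfies
$$\bar r_{t+1}=\rho\bar r_t-\psi b_t(1-\bar r_t).$$
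Solving this recursion gives $\bar r_T=\rho^T(1-\varphi M)$, where
$$\varphi(z)=z(\psi/\rho)^2,\qquad M(z)=\sum_{s<t<T}b_t\,\rho^{-s}\prod_{s<u<t}(1+b_u\psi/\rho).$$
Both $1/\rho$ and $\psi/\rho=E^{-1}\sum_{j=1}^E(1-z/E)^{-j}$ increase with $z$. Thus $M$ is nondecreasing, and $\varphi$ increases from $0$ to $\infty$.

A schedule supported on round $1$ has $M\equiv b_1$. If the given schedule has $M\equiv0$, take $b_1=0$. Otherwise choose $z_0$ with $\varphi(z_0)M(z_0)=1$, and take $b_1=M(z_0)$. On either side of $z_0$, the number $1-\varphi b_1$ lies between $0$ and $1-\varphi M$. This proves the first claim, with the endpoints following by continuity.

By Jensen's inequality, it remains to bound $z\bar r_T^2$ from below for single-round schedules. Take $z_1=1/(5T)$ and $z_2=2/T$, and write $\varphi_i=\varphi(z_i)$. Whatever the value of $b_1$,
$$\varphi_2(1-b_1\varphi_1)-\varphi_1(1-b_1\varphi_2)=\varphi_2-\varphi_1.$$
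Here $\varphi_i\sim z_i$ and $\rho(z_i)^T\to e^{-Tz_i}$. With $B=\max_i\sqrt{Tz_i}\,|\bar r_T(z_i)|$, we obtain
$$\frac95\le(1+o(1))\,B\Big(2\sqrt5\,e^{1/5}+\frac{e^2}{5\sqrt2}\Big).$$
The bracket is below $6.5073$, so $B^2\ge0.0765-o(1)$. ∎

### Proof of Corollary 1

Inside the window, apply Theorem 1 with $\delta=1/20$. For the matching lower bound, $\theta^T-\theta^0$ always lies in the Krylov space of order $ET$ generated by $\nabla F(\theta^0)$. Some quadratic has error at least $3LD^2/(32(ET+1)^2)$ at every such point (Nesterov 2004, Theorem 2.1.7).

Outside the window, the zero schedule gives $O(1/T)$. The lower bound is Theorem 2 for $\alpha<1$. For $\alpha=1$ the run is deterministic, and Theorem 3 applies. ∎

### Proof of Theorem 4

**Step 1: reduction to (2).** Fix $T$ and $(b_t)$, and let $\bar\theta_0=\theta^0$. As $N\to\infty$, we have $Np^2\to\infty$ and $Np^3\to0$. With probability tending to one, no third visit occurs and every $X_{\{s,t\}}$ is at most $2$. In that case,
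$$\theta^{t+1}=\theta^t-\frac\eta m\sum_{n\in S_t}\nabla F^n(\theta^t)-\frac{\eta b_t}{Np^2}\sum_{s<t}\sum_{n\in S_s\cap S_t}\nabla F^n(\theta^s).$$

Replacing $\theta^s$ by the deterministic point $\bar\theta_s$ changes each normalized sum over clients by at most $2L\|\theta^s-\bar\theta_s\|$. By Lemma 2, the resulting sum estimates $\nabla F(\bar\theta_s)$ with mean squared error at most
$$\frac{2\sigma^2+2L^2\|\bar\theta_s-\theta^*\|^2}{Np^2}.$$
The numerator is bounded in terms of the fixed parameters. Induction on $t$ shows that $\theta^t-\bar\theta_t\to0$ in probability, uniformly over the class. It therefore suffices to obtain $F(\bar\theta_T)-F^*\le\varepsilon\Delta/2$.

**Step 2: the schedule.** Let
$$M=\lceil10/\varepsilon\rceil,\qquad k=\max\{\lceil\sqrt\kappa\rceil,4M^2\},\qquad T=M^3k-k-1.$$
Define
$$R_t=\tfrac32(t+k),\qquad w_0=\tfrac k2,\qquad w_t=\frac{R_t}{R_t+1}w_{t-1},\qquad b_t=w_t-w_{t+1}=\frac{w_{t+1}}{R_{t+1}}\le\tfrac13.$$
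Since $R/(R+1)\ge e^{-1/R}$, for $t\le T+1$ we have
$$w_t\ge\frac k2\Big(\frac k{k+t}\Big)^{2/3}\ge\frac k{2M^2}\ge2.$$
Put $a_t=1+w_{t+1}\le k$ and $A_t=a_tR_t$. For $t<T$, using $R_t\ge6$,
$$A_{t+1}-A_t-a_t=\frac12-\frac{w_{t+1}(R_t-1)}{2(R_t+4)}\le0,\qquad a_t^2\le\tfrac89(A_t+a_t).\tag{11}$$

**Step 3: the potential.** Write $g_t=\nabla F(\bar\theta_t)$ and $d_t=-\eta\sum_{s<t}g_s$. Define $v_t=\bar\theta_t+w_td_t$ and $y_t=\bar\theta_t-w_td_t/R_t$. By (2),
$$v_{t+1}=v_t-\eta a_tg_t,\qquad y_{t+1}=\bar\theta_t-\eta(1-b_t)g_t,\qquad A_t(\bar\theta_t-y_t)=a_t(v_t-\bar\theta_t).$$
Smoothness gives
$$F(y_{t+1})\le F(\bar\theta_t)-\tfrac\eta2(1-b_t^2)\|g_t\|^2\le F(\bar\theta_t)-\tfrac{4\eta}9\|g_t\|^2.\tag{12}$$
Convexity gives
$$(A_t+a_t)(F(\bar\theta_t)-F^*)\le A_t(F(y_t)-F^*)+a_t\langle g_t,v_t-\theta^*\rangle.$$
Together with (11), these show that
$$\Phi_t=A_t(F(y_t)-F^*)+\tfrac L2\|v_t-\theta^*\|^2$$
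is nonincreasing. Moreover,
$$\Phi_0\le(\tfrac32k^2+\kappa)\Delta\le\tfrac52k^2\Delta,\qquad A_T\ge w_{T+1}R_T\ge\tfrac12Mk^2.$$

Finally, switch the correction off in the last round. The output is then a plain gradient step from $\bar\theta_{T-1}$. It satisfies (12) in place of $y_T$, and (12) is the only property of $y_T$ that we used. Hence
$$F(\bar\theta_T)-F^*\le\Phi_0/A_T\le5\Delta/M\le\varepsilon\Delta/2.\qquad∎$$
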